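# A cube-root law for the periodic maintenance problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how regularly a set of machines can be serviced in a cycle of $T$ periods when each period admits at most one service. Suppose machine $i$ is to be serviced $d_i\ge1$ times, where $\sum_i d_i\le T$, and let $\tau_i=T/d_i$. We prove that there is always a schedule with exactly these counts in which every interval between consecutive services of machine $i$ is within $O(\tau_i^{1/3})$ of $\tau_i$. The implied constant is absolute, and a randomized algorithm finds the schedule in expected time polynomial in $T$. We also prove that the cube root is best possible in the worst case.

This determines how fast the set-partitioning relaxation of the periodic maintenance problem becomes exact. With linear operating costs and arbitrary non-negative service costs, its worst-case integrality gap is $1+\Theta(\tau^{-4/3})$ as $\tau\to\infty$, where $\tau$ is the shortest ideal service interval. The upper bound holds for every cycle length, and the lower bound uses positive service costs. We also bound the loss caused by prescribing the cycle length, and find the sharp order of the frequency bound that guarantees a $(1+\varepsilon)$-quasi-regular sequence.

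*Keywords:* Scheduling; Preventive maintenance; Integrality gap; Discrepancy; Quasi-regular sequences

## 1. Introduction

A planner of preventive maintenance must decide how often each machine is serviced, and in which periods. The first decision is an easy convex allocation problem. The second is difficult, because each machine is best serviced at equal intervals, while equally spaced services of different machines collide.

Grigoriev et al. (2006) solved this problem exactly for a prescribed cycle length. In their experiments the linear relaxation of a set-partitioning formulation was very close to the optimum. That relaxation essentially solves the allocation problem and ignores the collisions (see Section 3). Its strength therefore rests on a basic question: how much irregularity does sharing one server force on the machines? We answer this question up to a constant factor.

### 1.1. Problem description

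In the *periodic maintenance problem* (PMP) we are given $m$ machines, a cycle length $T\ge m$, and integers $a_i>0$ and $b_i\ge0$. A *schedule* assigns at most one machine to each of the $T$ periods, services every machine at least once, and is repeated indefinitely. A service of machine $i$ costs $b_i$. In any other period the machine costs $a_i$ times the time since its last service. The minimum total cost of a cycle is denoted by $OPT$, or by $OPT(T)$ when $T$ varies.

A *gap* of a machine is the cyclic distance from one of its services to the next. If machine $i$ has $d_i$ services, its gaps $q_1,\dots,q_{d_i}$ have mean $\tau_i=T/d_i$, and its cost is

$$
b_id_i+a_i\sum_j\frac{q_j(q_j-1)}2=f_i(d_i)+\frac{a_i}2\sum_j(q_j-\tau_i)^2, \tag{1}
$$

where

$$
f_i(d)=b_id+\frac{a_iT}2\Big(\frac Td-1\Big).
$$

The last term of (1) is the cost of irregularity.

**Example.** Let $T=6$, $a=(9,4,1)$, $b=0$ and $d=(3,2,1)$, so that $\sum_i f_i(d_i)=66$. Equal spacing is impossible, since every residue class modulo 2 meets every residue class modulo 3. The schedule $(1,2,1,2,1,3)$ gives machine 2 the gaps 2 and 4, and costs 70.

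Our main result, Theorem 1, says that any positive counts $d_i$ with sum at most $T$ can be realized so that every gap $q$ of every machine $i$ satisfies

$$
|q-\tau_i|\le C\tau_i^{1/3}.
$$

The guarantee for a machine depends on its own interval only. It does not depend on $m$, on $T$, or on the other machines, and it holds when no period is idle. Theorem 2 gives instances on which deviations of this order are unavoidable.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and $\log$ is to base 2.

Section 2 reviews related work, and Section 3 describes the relaxations. Section 4 constructs the schedule, and Section 5 proves the matching lower bound. Section 6 derives the consequences for the integrality gap, the cycle length and quasi-regular sequences. Section 7 concludes.

## 2. Literature review

Anily et al. (1998) study the problem with free cycle length and no service costs. The bound obtained by ignoring collisions goes back to work on broadcast cycles by Ammar and Wong (1985). Bar-Noy et al. (2002) use it to obtain constant-factor approximations with service costs. Kenyon et al. (2000) give an approximation scheme for the broadcast version with bounded service costs. They also show that the bound is accurate to a factor $1+1/g$ if the items form groups of at least $g$ identical ones. For prescribed cycle length, Grigoriev and van de Klundert (2011) prove a constant bound on the integrality gap.

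A second line of work concerns regularity itself. Tijdeman (1980) keeps the number of services of each machine within one of its target at all times, which still permits gaps that deviate from $\tau_i$ by order $\tau_i$. Corominas et al. (2007) study the minimization of the sum of squared deviations. Perfectly periodic schedules (Bar-Noy, Nisgav and Patt-Shamir, 2002; Brakerski et al., 2006) have no deviations, but they change the frequencies. Gąsieniec et al. (2024) obtain the one-sided bound $q\le(1+O(\tau^{-1/2}))\tau_i$, where $\tau=\min_i\tau_i$.

The closest result that we know of is due to Kempe et al. (2018). They call a sequence *$K$-quasi-regular* if the longest gap of each symbol is at most $K$ times its shortest gap. For $m$ frequencies $p_i$ with common denominator $T$, they construct a $(1+\varepsilon)$-quasi-regular sequence when $\max_ip_i=O(\varepsilon/\sqrt{m\log T})$. Since $m\ge1/\max_ip_i$, this requires $\max_ip_i=O(\varepsilon^2/\log T)$. We show that $\max_ip_i\le c\varepsilon^{3/2}$ suffices for arbitrary real frequencies, and that this order is optimal.

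Kempe et al. give each symbol equally spaced points with a random offset, and then match the points to periods. We keep this outline, but let the offsets drift slowly on many scales and choose them by discrepancy minimization. For that we use the partial coloring method of Beck (1981) and Spencer (1985), in the algorithmic form of Lovett and Meka (2015). Our lower bound is Fourier-analytic and uses the sampling argument from Gallagher's (1967) proof of the large sieve.

## 3. Relaxations of PMP

### 3.1. The set-partitioning relaxation

For a non-empty set $s$ of periods, let $c_{i,s}$ be the cost (1) of servicing machine $i$ in exactly those periods. The relaxation $SPLP$ of Grigoriev et al. (2006) is

$$
\min\Big\{\sum_{i,s}c_{i,s}x_{i,s}:\ \sum_sx_{i,s}=1\ \ \forall i,\quad \sum_i\sum_{s\ni t}x_{i,s}\le1\ \ \forall t,\quad x\ge0\Big\}.
$$

We write $v(\cdot)$ for optimal values. The *integrality gap* of an instance is $OPT/v(SPLP)$.

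### 3.2. The frequency relaxation

Dropping the last term of (1) gives the problem $FR$:

$$
\min\Big\{\sum_if_i(d_i):\ \sum_id_i\le T,\quad d_i\in\{1,2,\dots\}\Big\}.
$$

The $f_i$ are convex, so $FR$ is solved by adding services greedily. For an optimal solution $d$, we call the numbers $T/d_i$ the *ideal intervals*.

**Lemma 3.1.** *If $d$ is optimal for $FR$, then*

$$
v(FR)\le v(SPLP)\le v(FR)+\tfrac18\sum_ia_id_i .
$$

**Proof.** Let $x$ be feasible for $SPLP$ and put $z_i=\sum_s|s|x_{i,s}$. Then $z_i\ge1$ and $\sum_iz_i\le T$. Let $\bar f_i$ interpolate $f_i$ linearly between the integers. By (1) and convexity, $x$ costs at least $\sum_i\bar f_i(z_i)$. The polytope

$$
\Big\{y:\ \lfloor z_i\rfloor\le y_i\le\lceil z_i\rceil\ \ \forall i,\quad \sum_iy_i\le T\Big\} \tag{2}
$$

is integral and contains $z$, and $\sum_i\bar f_i$ is affine on it. This proves the first inequality.

For the second, give machine $i$ a set of $d_i$ periods whose gaps are $\lfloor\tau_i\rfloor$ or $\lceil\tau_i\rceil$. Then $\sum_j(q_j-\tau_i)^2\le d_i/4$. Putting weight $1/T$ on each of the $T$ rotations of this set gives a feasible solution of $SPLP$. □

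## 4. A rounding algorithm for PMP

In this section we prove the following theorem.

**Theorem 1.** *Let $d_1,\dots,d_m$ be positive integers with sum at most $T$, and let $\tau_i=T/d_i$. There is a schedule of length $T$ in which each machine $i$ has exactly $d_i$ services and each of its gaps $q$ satisfies*

$$
|q-\tau_i|\le C\tau_i^{1/3}.
$$

*It can be found by a randomized algorithm in expected time polynomial in $T$.*

By adding dummy machines with one service each, we may assume that $\sum_id_i=T$. Section 4.1 provides a balancing lemma. Section 4.2 describes real service times that depend on a collection of signs. Section 4.3 chooses the signs so that the total workload is nearly uniform, and Section 4.4 assigns the services to periods.

### 4.1. A balancing lemma

We use the following result of Lovett and Meka (2015).

> Let $v_1,\dots,v_R\in\mathbb R^\nu$ and $x^0\in[-1,1]^\nu$, and let $\gamma_1,\dots,\gamma_R\ge0$ satisfy $\sum_j\exp(-\gamma_j^2/16)\le\nu/16$. For small $\delta>0$, a randomized algorithm with running time polynomial in $R$, $\nu$ and $1/\delta$ finds, with probability at least $0.1$, a point $x\in[-1,1]^\nu$ such that $|\langle v_j,x-x^0\rangle|\le\gamma_j\|v_j\|_2$ for all $j$, and $|x_i|\ge1-\delta$ for at least $\nu/2$ indices $i$.

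Success can be checked, so the algorithm can be repeated until it succeeds.

**Lemma 4.1.** *Let $M\ge\ell\ge1$ be integers. Let $g_1,\dots,g_n:[0,M]\to[-1,1]$ be 1-Lipschitz functions, each vanishing outside a union of at most $\ell$ intervals $[u,u+1]$ with $u$ an integer. Then there are signs $x_i\in\{-1,1\}$ such that $G=\sum_ix_ig_i$ satisfies*

$$
|G(t)|\le C\Lambda,\qquad |G(t)-G(t')|\le C\Lambda|t-t'|^{2/5}
$$

*for all $t,t'\in[0,M]$, where $\Lambda=\sqrt\ell\,\log(2M/\ell)$.*

**Proof.** We regard values and increments of $G$ as linear forms in $x$. The forms of *depth* 0 are $G(0),G(1),\dots,G(M)$. The forms of depth $r\ge1$ are

$$
G((u+1)2^{-r})-G(u2^{-r}),\qquad u=0,\dots,M2^r-1.
$$

At depth $r$ there are at most $2M2^r$ forms. Their coefficients are at most $2^{-r}$ in absolute value, and each variable occurs in at most $2\ell2^r$ of them. We find signs for which

$$
\text{every form of depth } r \text{ has absolute value at most } C\Lambda2^{-2r/5}. \tag{3}
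$$

For $r>2\log n$ this is automatic, since then $n2^{-r}\le2^{-r/2}$. So we consider only the smaller depths.

Start from $x=0$ and let $\delta=1/(100n)$. Call a variable *active* if $|x_i|<1-\delta$. While the number $\nu$ of active variables is at least 16, apply the Lovett–Meka theorem to them, keeping the other variables fixed. Each round at least halves $\nu$. Let $v$ denote the coefficient vector of a form restricted to the active variables, and ignore forms with $v=0$. The thresholds depend on $\nu$.

*Rounds with $\nu>\ell$.* Forms of a depth $r$ with $M2^r\le\nu/128$ receive $\gamma=0$. There are at most $\nu/32$ of them. Every other form of depth $r$ receives

$$
\gamma=\Delta_r/\|v\|_2,\qquad \Delta_r=C_1\sqrt\ell\,2^{-9r/20}.
$$

At depth $r$ we have $\sum\|v\|_2^2\le2\nu\ell2^{-r}$. Since $\exp(-\gamma^2/16)\le16/\gamma^2$, these other forms contribute at most $32\nu C_1^{-2}\sum_{r\ge0}2^{-r/10}$ to the sum in the hypothesis. This is at most $\nu/32$ for a suitable constant $C_1$, so the theorem applies.

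A form of depth $r$ changes by at most $\Delta_r$ in such a round, and it changes only if $\ell<\nu<128M2^r$. Its total change in these rounds is therefore at most

$$
\big(8+r+\log(M/\ell)\big)\Delta_r\le C\Lambda2^{-2r/5}.
$$

*Rounds with $\nu\le\ell$.* Forms of depth $r$ receive $\gamma=4\sqrt{\ln(64M4^r/\nu)}$. The hypothesis holds because

$$
\sum_{r\ge0}2M2^r\cdot\frac{\nu}{64M4^r}=\frac\nu{16}.
$$

A form changes by at most $\gamma\sqrt\nu\,2^{-r}$. This expression increases with $\nu$ for $\nu\le M$, and the successive values of $\nu$ are at most $\ell,\ell/2,\ell/4,\dots$. The total change in these rounds is thus at most

$$
C2^{-r}\sqrt{\ell\,(r+\log(2M/\ell))}\le C\Lambda2^{-2r/5}.
$$

Finally, round each variable to a nearest sign. This changes $x$ by at most 17 in the $\ell_1$-norm, and a form of depth $r$ by at most $17\cdot2^{-r}$. This proves (3).

Apart from its endpoints, an interval of length $h\le1$ is a union of non-overlapping dyadic intervals, with at most two of each length $2^{-r}\le h$. By (3) and continuity, the increment of $G$ over it is at most $C\Lambda h^{2/5}$. Together with the forms of depth 0, this gives $|G|\le C\Lambda$. That in turn gives the increment bound for $h>1$. □

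The proof evaluates the $g_i$ at polynomially many dyadic points and takes expected time polynomial in $n$ and $M$.

### 4.2. Drifting phases

Machine $i$ has *class* $s$ if $2^s\le\tau_i<2^{s+1}$. A non-empty class $s$ has *levels* $k=1,\dots,K_s$, where $K_s=\lfloor2s/3\rfloor$. For each level put

$$
W=W_{s,k}=2^{6+\lceil5s/3-5k/6\rceil},
$$

and note that $W\ge2^s$. We define a collection $\mathcal W_{s,k}$ of *windows*, which are functions from the circle $\mathbb R/T\mathbb Z$ to $[0,1]$.

If $T<4W$, there is one family, consisting of the constant window 1. Its *arc* is $[0,T]$, and we put $P=T$.

Otherwise let $P=T/\lfloor T/(4W)\rfloor$. Take the function on the arc $[0,P]$ that rises linearly from 0 to 1 on the first quarter, equals 1 on the middle half, and falls linearly to 0 on the last quarter. It is zero outside its arc. Its translates by multiples of $P$ form the first family. Shifting these by $P/2$ gives the second family.

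In both cases the following hold:

- $2^s\le P\le8W$, and the arcs of each family tile the circle.
- Every window is $(1/W)$-Lipschitz.
- At every time, some window of $\mathcal W_{s,k}$ equals 1.

A machine $i$ of class $s$ has a separate sign $x_{i,\chi}\in\{-1,1\}$ for each window $\chi$ of each of its levels. Its *phase* is

$$
\theta_i(t)=\frac t{\tau_i}+\sum_{k=1}^{K_s}2^{-k-1}\sum_{\chi\in\mathcal W_{s,k}}x_{i,\chi}\,\chi(t),\qquad t\in\mathbb R.
$$

The machine is due for service whenever its phase is an integer. For every choice of signs we have $\theta_i(t+T)=\theta_i(t)+d_i$ and $|\theta_i(t)-t/\tau_i|\le1$. Moreover, except at the breakpoints,

$$
\Big|\theta_i'(t)-\frac1{\tau_i}\Big|\le\sum_k\frac{2^{-k}}{W_{s,k}}\le\frac{2^{-5s/3}}{64}\sum_{k\ge1}2^{-k/6}\le\tfrac12\tau_i^{-5/3}. \tag{4}
$$

In particular, $1/(2\tau_i)\le\theta_i'\le2/\tau_i$. These bounds remain true if some levels are omitted.

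We spread each service over a short interval. Let $U_i$ be uniform on $[-2^{-K_s-1},2^{-K_s-1}]$, and define the cumulative workloads

$$
N_i(t)=\mathbb E_{U_i}\lfloor\theta_i(t)+U_i\rfloor+\tfrac12,\qquad N(t)=\sum_iN_i(t).
$$

The function $N$ is continuous and non-decreasing, and $N(t+T)=N(t)+T$.

### 4.3. Choosing the signs

**Lemma 4.2.** *The signs can be chosen so that*

$$
|N(t+h)-N(t)-h|\le Ch^{1/3}\qquad\text{for all } t\in\mathbb R,\ h\ge0.
$$

**Proof.** Initially let all signs be independent and uniformly random. Fix a machine $i$ of class $s$, a time $t$, and $k\in\{0,\dots,K_s\}$. At each level $k'>k$, select a window $\chi_{k'}$ that equals 1 at $t$. By binary expansion,

$$
V_k=U_i+\sum_{k'=k+1}^{K_s}2^{-k'-1}x_{i,\chi_{k'}}\quad\text{is uniform on }[-2^{-k-1},2^{-k-1}]. \tag{5}
$$

It is independent of all the other signs.

For every real $y$ we have $\mathbb E\lfloor y+V_0\rfloor=y-\frac12$. The other signs have mean zero, so $\mathbb EN_i(t)=t/\tau_i$. Since $\sum_i1/\tau_i=1$, it follows that

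$$
\mathbb EN(t)=t. \tag{6}
$$

We now fix the signs in *stages*, and follow the conditional expectation of $N(t)$. The classes are treated one after another. Within a class we take the levels in increasing order, and within a level we take one family at a time. A stage fixes the signs of one family for all machines of the class.

Consider a stage of class $s$ and level $k$, and put $w=2^{s-k}$. Let $\chi$ be a window of its family. For $t$ in the arc of $\chi$, and for each machine $i$ of class $s$, define

$$
g_i(t)=\tfrac12\Big(\mathbb E[N_i(t)\mid x_{i,\chi}=1]-\mathbb E[N_i(t)\mid x_{i,\chi}=-1]\Big),
$$

where the signs of earlier stages are held fixed. The other windows of the family vanish on this arc. Hence, on this arc, the stage changes the conditional expectation of $N(t)$ by exactly $\sum_ix_{i,\chi}g_i(t)$.

*Claim.* We have $|g_i|\le1$, the function $g_i$ is $(2/w)$-Lipschitz, and it vanishes outside at most $5P/2^s$ intervals of length at most $16w$.

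*Argument.* Flipping $x_{i,\chi}$ changes $\theta_i$ by at most $2^{-k}\le1$. This gives the first assertion.

For the second, divide the arc into finitely many intervals such that, on each of them, every level $k'>k$ has a window identically equal to 1. On one such interval, condition on all signs except those occurring in (5). Then $\theta_i(t)+U_i=y(t)+V_k$, where $y$ is deterministic and $(2/\tau_i)$-Lipschitz. The map $y\mapsto\mathbb E\lfloor y+V_k\rfloor$ is $2^k$-Lipschitz. Both expectations defining $g_i$ therefore have Lipschitz constant at most $2^{k+1}/\tau_i\le2/w$ on each interval, and by continuity on the whole arc.

For the third, let $\tilde\theta$ be $\theta_i$ with only the levels below $k$ retained. This function is already fixed, and $|\theta_i+U_i-\tilde\theta|\le2^{1-k}$ for all values of the remaining variables. So $g_i(t)=0$ unless $\tilde\theta(t)$ is within $2^{1-k}$ of an integer. By (4), at most $2P/\tau_i+3\le5P/2^s$ integers are relevant on the arc. Each accounts for an interval of length at most $2^{2-k}\cdot2\tau_i\le16w$. This proves the claim.

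Divide the arc into $M=\lceil2P/w\rceil$ equal cells. Their length lies between $w/3$ and $w/2$. After the cells are rescaled to unit length, Lemma 4.1 applies with

$$
\ell=\min\{M,\lceil250P/2^s\rceil\}.
$$

Here $M/\ell\le2^k$, and

$$
\sqrt\ell\le C\sqrt{W/2^s}\le C2^{s/3-5k/12}=Cw^{1/3}2^{-k/12}.
$$

Choose the signs by Lemma 4.1, separately for each window of the family. Let $H$ be the resulting change in the conditional expectation of $N$. It is continuous and $T$-periodic, and an interval of length at most $w$ meets at most two arcs. Therefore

$$
|H(t+h)-H(t)|\le C(k+1)2^{-k/12}\,w^{1/3}\min\{1,(h/w)^{2/5}\}. \tag{7}
$$

By (6), once all signs are fixed, $N(t)-t$ is the sum of the functions $H$ over all stages. Each pair $(k,w)$ belongs to at most two stages, and $w$ is a power of two. The series $\sum_k(k+1)2^{-k/12}$ converges. Summing over powers of two, we also have

$$
\sum_{w\le h}w^{1/3}+h^{2/5}\sum_{w>h}w^{-1/15}\le Ch^{1/3}.
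$$

Summing (7) over all stages proves the lemma. □

### 4.4. Assigning services to periods

**Proof of Theorem 1.** Fix the signs of Lemma 4.2. For $j\in\mathbb Z$ define the random time $X_{i,j}=\theta_i^{-1}(j-U_i)$. Then $X_{i,j+d_i}=X_{i,j}+T$, and for $t<t'$,

$$
N(t')-N(t)=\sum_i\sum_{j\in\mathbb Z}\Pr[t<X_{i,j}\le t'].
$$

So the laws of the $X_{i,j}$ add up to the measure $dN$. As $N$ is continuous, non-decreasing and onto $\mathbb R$, the laws of the $N(X_{i,j})$ add up to Lebesgue measure. Consequently the $T\times T$ matrix with entries

$$
\Pr\big[\lceil N(X_{i,j})\rceil\equiv u \pmod T\big]
$$

is doubly stochastic. Its rows are the pairs $(i,j)$ with $1\le j\le d_i$, and its columns are the periods $u$.

The support of a doubly stochastic matrix contains a perfect matching. Hence we can choose points $t_{i,j}$ in the supports of the $X_{i,j}$ such that the integers

$$
y_{i,j}=\lceil N(t_{i,j})\rceil,\qquad 1\le j\le d_i,
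$$

are distinct modulo $T$. Service machine $i$ in the periods $y_{i,j}$. Extend both sequences by adding $T$ whenever $j$ increases by $d_i$. The range of $U_i$ has length at most 1, so $t_{i,j}\le t_{i,j+1}$. The gaps of machine $i$ are therefore the differences $y_{i,j+1}-y_{i,j}$.

By (4), $\theta_i^{-1}(j+1)-\theta_i^{-1}(j)$ differs from $\tau_i$ by at most $\tau_i^{1/3}$. Also,

$$
|t_{i,j}-\theta_i^{-1}(j)|\le\tau_i2^{-K_s}\le4\tau_i^{1/3}.
$$

Thus $|t_{i,j+1}-t_{i,j}-\tau_i|\le9\tau_i^{1/3}$, and Lemma 4.2 gives

$$
|y_{i,j+1}-y_{i,j}-\tau_i|\le C\tau_i^{1/3}.
$$

It remains to bound the running time. Lemma 4.1 is used polynomially many times, with $n$ and $M$ of order at most $T$. At a given time $t$, the value $N_i(t)$ depends on at most $2K_s\le\frac43\log T$ signs. Its conditional expectations can therefore be computed exactly by enumeration. Finally, $N$ and the $\theta_i$ are piecewise linear with polynomially many rational breakpoints per cycle, so the matrix and the matching can be computed in polynomial time. □

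Since $|\theta_i(t)-t/\tau_i|\le1$, we also have $|t_{i,j}-j\tau_i|\le2\tau_i$. Lemma 4.2 then gives, for all $r\ge1$,

$$
|y_{i,j+r}-y_{i,j}-r\tau_i|\le C\big(\tau_i+(r\tau_i)^{1/3}\big). \tag{8}
$$

## 5. Worst-case instances

### 5.1. The construction

Let $n$ be a large integer, let $k$ be an even integer with $n^{2/3}\le k\le n^{2/3}+2$, and put $T_0=20kn$. There are two kinds of machines:

- $k$ *special* machines, with $d_j=9k+2j-1$ for $j=1,\dots,k$;
- $n-k/2$ *ordinary* machines, with $d_i=20k$.

These counts sum to $T_0$. In this section $\tau_i=T_0/d_i$ is a fixed *target*, whatever schedule is being considered. Ordinary machines have target $n$. The special frequencies $p_j=1/\tau_j$ lie between $0.45/n$ and $0.55/n$ and are spaced $1/(10kn)$ apart. In particular, $1.8n\le\tau_j\le3n$.

The idea is that a nearly regular special machine makes the workload oscillate at its own frequency. Oscillations at different frequencies cannot cancel each other, and the ordinary machines can absorb them only by becoming irregular.

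### 5.2. A lower bound on the irregularity

For a schedule, let $J_i$ be the sum of $(q-\tau_i)^2$ over the gaps of machine $i$. Let $J_S$ and $J_O$ be the totals over the special and the ordinary machines, and let $I$ be the number of idle periods.

**Lemma 5.1.** *For sufficiently large $n$, every schedule for these machines, of any length $T$ and with any service counts, satisfies*

$$
n^{1/3}J_S+J_O+n^2I\ge c\,n^{2/3}T.
$$

**Proof.** By repeating the cycle we may assume $T\ge10n$. Suppose the left-hand side is at most $\varepsilon n^{2/3}T$, where $\varepsilon\le1$ is a small constant. Put $Q=n^{-4/3}T$.

*Step 1: removing short gaps.* Cancel, simultaneously, every service of a special machine that ends a gap shorter than $n$. Machine $j$ loses at most $2J_j/n^2$ services. It does not lose all of them, since that would imply $J_j\ge0.64\,nT$.

Afterwards all special gaps are at least $n$, and at most $3\varepsilon Q$ periods are idle. The new gaps of machine $j$ satisfy

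$$
\sum\min\{(q-\tau_j)^2,n^2\}\le3J_j,
$$

where $J_j$ keeps its original value.

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. For $\xi\in\frac1T\mathbb Z$, let $F_i(\xi)=\sum_te(-\xi t)$, where $t$ runs over the remaining services of machine $i$ in one cycle. Define

$$
B=\{\xi\in\tfrac1T\mathbb Z:\ 0.4\le n\xi\le0.6\},\qquad \|F\|^2=\frac1T\sum_{\xi\in B}|F(\xi)|^2.
$$

*Step 2: regular machines have a concentrated spectrum.* Consider a set of machines with a common target $\tau$ that together have at most $\mu$ services in any arc of length $n$. Let $F$ be the sum of their $F_i$, and let $\tilde J$ be the sum of $\min\{(q-\tau)^2,n^2\}$ over their gaps. We show that

$$
\|(1-e(-\xi\tau))F\|^2\le C\mu\tilde J/n^3. \tag{9}
$$

By duality, the norm on the left is the supremum of

$$
\Big|\sum_{\text{gaps }(t,\,t+q)}\big(h(t+q)-h(t+\tau)\big)\Big| \tag{10}
$$

over all $h(t)=\sum_{\xi\in B}c_\xi e(-\xi t)$ with $\int_0^T|h|^2=1$. For such $h$, Parseval's identity gives $\int_0^T|h'|^2\le Cn^{-2}$ and $\int_0^T|h''|^2\le Cn^{-4}$. We also have

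$$
|h(x)|^2\le\frac2n\int_x^{x+n}|h|^2+2n\int_x^{x+n}|h'|^2,
$$

and likewise for $h'$. So if at most $4\mu$ of the points $x_l$ lie in any arc of length $n$, then

$$
\sum_l|h(x_l)|^2\le C\mu/n,\qquad \sum_l|h'(x_l)|^2\le C\mu/n^3. \tag{11}
$$

A gap with $|q-\tau|\le n$ contributes at most $|q-\tau|\,|h'(x)|$ to (10), for some $x$ within $n$ of $t+\tau$. There are at most $\tilde J/n^2$ other gaps, and each contributes at most $|h(t+q)|+|h(t+\tau)|$. By (11) and the Cauchy–Schwarz inequality, each kind contributes at most $C(\mu\tilde J/n^3)^{1/2}$ in total. This proves (9).

*Step 3: an upper bound on $\sum_j\|F_j\|^2$.* For $\xi\in B$, the sum of $e(-\xi t)$ over all $T$ periods is zero. By Parseval's identity, the contribution of the idle periods has squared norm at most $3\varepsilon Q$.

For the ordinary machines, apply (9) with $\mu=n+1$. Since $|1-e(-\xi n)|\ge1$ on $B$, their contribution has squared norm at most $CJ_O/n^2\le C\varepsilon Q$. Hence

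$$
\Big\|\sum_{j=1}^kF_j\Big\|^2\le C\varepsilon Q. \tag{12}
$$

For a special machine $j$ and $\xi\in B$ we have $|\xi\tau_j-1|\le\frac13$, so $|1-e(-\xi\tau_j)|\ge n|\xi-p_j|$. Put $u_j(\xi)=10kn(\xi-p_j)$. Applying (9) to each special machine with $\mu=2$ gives

$$
\sum_{j=1}^k\|u_jF_j\|^2\le Ck^2J_S/n^3\le C\varepsilon Q. \tag{13}
$$

Write $F_j=A_j+D_j$, where $A_j$ is the restriction of $F_j$ to $\{|u_j|<\frac12\}$. For fixed $\xi$, the numbers $u_j(\xi)$ are spaced 1 apart. Thus the $A_j$ have disjoint supports, and $\sum_{j:\,|u_j|\ge1/2}u_j^{-2}\le\pi^2$. By (13), and by the Cauchy–Schwarz inequality at each $\xi$,

$$
\sum_j\|D_j\|^2\le C\varepsilon Q,\qquad \Big\|\sum_jD_j\Big\|^2\le C\varepsilon Q.
$$

Together with (12), this yields

$$
\sum_j\|F_j\|^2=\Big\|\sum_jA_j\Big\|^2+\sum_j\|D_j\|^2\le C\varepsilon Q. \tag{14}
$$

*Step 4: a lower bound on each $\|F_j\|^2$.* Let

$$
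\kappa(x)=\Big(\frac{\sin(\pi x/20)}{\pi x/20}\Big)^2,\qquad\text{so that}\qquad \hat\kappa(\eta)=20\max\{0,1-20|\eta|\}.
$$

Let $t_l$, $l\in\mathbb Z$, be the remaining services of special machine $j$ in the repeated schedule, and put

$$
Z(t)=\sum_l\kappa\Big(\frac{t-t_l}n\Big)\,e\big(p_j(t-t_l)\big).
$$

This function is $T$-periodic. Its Fourier coefficient at $\xi$ is $\frac nT\hat\kappa(n(\xi-p_j))F_j(\xi)$, which vanishes outside $B$. Hence

$$
\int_0^T|Z|^2\le400n^2\|F_j\|^2. \tag{15}
$$

Call an original gap of machine $j$ *bad* if $|q-\tau_j|>n^{5/6}$. Since $J_j\le n^{1/3}T$, there are at most $n^{-4/3}T$ bad gaps, and their total length is at most $4n^{-1/3}T$.

The $t_l$ are at least $n$ apart, and $\kappa(x)\le41/x^2$. So there is an absolute constant $R\ge2$ such that the terms with $|t-t_l|>Rn$ contribute at most $\frac14$ to $|Z(t)|$.

For large $n$, the times $t\in[0,T]$ at distance more than $Rn$ from every bad gap have measure at least $T/2$. Take such a $t$. No service within $Rn$ of $t$ was cancelled. The factors $e(p_j(t-t_l))$ of these services agree up to $O(Rn^{-1/6})$, and their weights are non-negative. One of these services is within $2n$ of $t$ and has weight at least $0.9$. Thus $|Z(t)|\ge\frac12$ for large $n$.

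By (15), $\|F_j\|^2\ge T/(3200n^2)$. Summing over $j$ gives $\sum_j\|F_j\|^2\ge Q/3200$, which contradicts (14) when $\varepsilon$ is small enough. □

**Theorem 2.** *For sufficiently large $n$, every schedule without idle periods for the machines of Section 5.1 has a gap $q$ of some machine $i$ with*

$$
|q-\tau_i|\ge c\,\tau_i^{1/3}.
$$

*In particular, this holds for every schedule of length $T_0$ with the counts $d_i$. Hence Theorem 1 is best possible up to its constant.*

**Proof.** Suppose all gaps are within $\sigma\le n/2$ of their targets. Each special machine then has at most $T/n$ gaps. So $J_S\le\sigma^2kT/n$ and $J_O\le\sigma^2T$. Lemma 5.1 gives $3\sigma^2\ge cn^{2/3}$, and all targets lie in $[n,3n]$. □

## 6. Consequences

### 6.1. The quality of the linear programming bound

**Theorem 3.** *(a) For every instance of PMP, with ideal intervals $\tau_i$, a schedule of cost at most*

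$$
v(SPLP)+CT\sum_ia_i\tau_i^{-1/3}
$$

*can be found in expected time polynomial in $T$ and the input length. If $\tau=\min_i\tau_i\ge2$, its cost is at most $(1+C\tau^{-4/3})\,v(SPLP)$.*

*(b) For every sufficiently large integer $\tau$, there is an instance with shortest ideal interval $\tau$, and with some positive service costs, such that*

$$
OPT\ge(1+c\tau^{-4/3})\,v(SPLP).
$$

**Proof.** (a) Apply Theorem 1 to an optimal solution $d$ of $FR$. By (1), machine $i$ costs at most

$$
f_i(d_i)+Ca_id_i\tau_i^{2/3}=f_i(d_i)+Ca_iT\tau_i^{-1/3}. \tag{16}
$$

If $\tau_i\ge2$, then $f_i(d_i)\ge a_iT\tau_i/4$, so (16) is at most $(1+C\tau_i^{-4/3})f_i(d_i)$. Sum over $i$ and use Lemma 3.1.

(b) Take the machines of Section 5.1 with $n=\tau$. Let $\omega_i=1$ for ordinary machines and $\omega_i=\lceil n^{1/3}\rceil$ for special machines. Put

$$
\lambda=T_0^2/2,\qquad a_i=\omega_id_i^2,\qquad b_i=(\omega_i-1)\lambda.
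$$

Then $b_i+\lambda=a_i\tau_i^2/2$, so a gap $q$ of machine $i$ costs

$$
b_i+a_i\frac{q(q-1)}2=\frac{a_i}2(q-\tau_i)^2+a_iq\Big(\tau_i-\frac12\Big)-\lambda.
$$

A schedule of any length $T$ has $T-I$ gaps. Its cost is therefore

$$
T\Gamma+\sum_i\frac{a_i}2J_i+\lambda I,\qquad\text{where }\ \Gamma=\sum_ia_i\Big(\tau_i-\frac12\Big)-\lambda. \tag{17}
$$

We have $a_i\ge81k^2\omega_i$ and $\lambda=200k^2n^2$. Lemma 5.1 thus gives

$$
OPT(T)\ge T\Gamma+ck^2n^{2/3}T\qquad\text{for every } T\ge m. \tag{18}
$$

Now take $T=T_0$. Over the positive reals, $f_i(d)+\lambda d$ has the unique minimizer $d=d_i$, and $\sum_id_i=T$. So $(d_i)$ is the unique optimum of $FR$, even without integrality. Its value is $T\Gamma$, and the shortest ideal interval is $n$.

Since $a_i\le400k^2\omega_i$ and $\sum_i\omega_i\le3n$, we have $\Gamma\le Ck^2n^2$ and $\sum_ia_id_i\le Ck^2T$. By Lemma 3.1, $v(SPLP)\le T\Gamma+Ck^2T$. Comparing this with (18) proves (b). □

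### 6.2. The effect of the cycle length

The classical bound on the average cost per period, valid for all cycle lengths, is

$$
\Gamma=\min\Big\{\sum_i\Big(b_ip_i+\frac{a_i}2\Big(\frac1{p_i}-1\Big)\Big):\ \sum_ip_i\le1,\ p>0\Big\}.
$$

For the instances above, this agrees with the constant in (17). Let $p$ be the minimizer.

**Corollary 6.1.** *Suppose that $2\le\tau\le1/p_i\le L$ for all $i$. Then for every cycle length $T\ge L$,*

$$
\Gamma\le\frac{OPT(T)}T\le\Big(1+C\tau^{-4/3}+C\frac{L^2}{T^2}\Big)\Gamma.
$$

**Proof.** The first inequality follows from (1).

For the second, put $z_i=Tp_i\ge1$. Since the polytope (2) is integral, there is a random integer vector $d$ in it with mean $z$. We have $z_i/2\le d_i\le2z_i$, and

$$
\frac1{d_i}=\frac1{z_i}-\frac{d_i-z_i}{z_i^2}+\frac{(d_i-z_i)^2}{z_i^2d_i}.
$$

Hence $\mathbb E[1/d_i]\le1/z_i+1/z_i^3$. Apply Theorem 1 to $d$, and use (16). The expected cost per period is at most

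$$
\Gamma+C\sum_i\frac{a_i}{p_i}\big(z_i^{-2}+p_i^{4/3}\big).
$$

Finally, $\sum_ia_i/p_i\le4\Gamma$ because all $p_i\le\frac12$. □

So if $\tau$ is at least of order $\varepsilon^{-3/4}$, every cycle length of order at least $L/\sqrt\varepsilon$ is within a factor $1+\varepsilon$ of the best cycle length. No divisibility condition on $T$ is needed.

Both error terms have the right order. For the first, this follows from (18). For the second, take one machine with $a_1=2$ and $b_1=L^2$, where $L$ is even, and let $T=(r+\frac12)L$ for an integer $r\ge1$. Then $\Gamma=2L-1$, while $f_1(d)/T\ge\Gamma+cL^3/T^2$ for every positive integer $d$.

### 6.3. Quasi-regular sequences

**Corollary 6.2.** *(a) Let $p_1,\dots,p_m$ be positive reals with sum 1. There is an infinite sequence in which each symbol $i$ has limiting frequency $p_i$ and all its gaps are within $Cp_i^{-1/3}$ of $1/p_i$. For $0<\varepsilon\le1$, it is $(1+\varepsilon)$-quasi-regular whenever $\max_ip_i\le c\varepsilon^{3/2}$.*

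*(b) For every sufficiently small $\varepsilon>0$, there are frequencies with $\max_ip_i\le C\varepsilon^{3/2}$ that admit no $(1+\varepsilon)$-quasi-regular sequence.*

**Proof.** (a) Let $T\to\infty$, and apply Theorem 1 to counts with sum $T$ and $d_i/T\to p_i$. A subsequence of the repeated schedules converges pointwise. The gap bounds and (8) pass to the limit, and (8) gives the limiting frequencies. The last assertion follows from the gap bounds.

(b) Take the frequencies $1/\tau_i$ of Section 5.1, whose maximum is $1/n$. In a $(1+\varepsilon)$-quasi-regular sequence with these frequencies, $\tau_i$ lies between the shortest and the longest gap of $i$. So every gap of $i$ is within $\varepsilon\tau_i$ of $\tau_i$.

The vector of times since the last occurrence of each symbol takes finitely many values. The segment between two occurrences of the same vector is a cyclic schedule without idle periods that obeys the same gap bounds. By Theorem 2, $\varepsilon\ge cn^{-2/3}$. This fails when $n=\lfloor c'\varepsilon^{-3/2}\rfloor$ for a small enough constant $c'>0$. □

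## 7. Conclusions

We have shown that sharing a single server need not disturb any service interval by more than a constant times its cube root, and that some instances force a disturbance of this size. For PMP with arbitrary service costs, the worst-case relative error of the set-partitioning relaxation is therefore of order $\tau^{-4/3}$ for large shortest ideal interval $\tau$. A schedule with this guarantee can be constructed for every prescribed cycle length.

The constants in our proofs are large, so the results describe the asymptotic behavior and do not replace exact methods on small instances. The running time is polynomial in $T$, the length of the output, and not in $\log T$. The instances of Theorem 3(b) use service costs, so we do not claim that the exponent $4/3$ is optimal when all $b_i$ are zero. It would be useful to know whether a simple dispatching rule attains the bound of Theorem 1.
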